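# The least coverage error of monotone confidence limits for a reciprocal difference of normal variances in large samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Photon transfer measures conversion gain through the reciprocal difference of two variances, estimated from $n_1$ illuminated and $n_2$ dark frames. Under the normal model, we ask how accurate a confidence limit for this quantity can be if it is a nonrandomized, monotone function of the two sample variances. For each level $p$ and all sufficiently large $n_2$, an exact limit exists if and only if $p\le \mathrm I_{1/2}\big(\frac{n_1-1}2,\frac{n_2-1}2\big)$, where $\mathrm I$ is the regularized incomplete beta function. In particular, for large $n_2$ a monotone median-unbiased estimator exists if and only if $n_1\le n_2$. When $n_1/n_2$ stays in a compact subset of $(1,\infty)$, the least worst-case coverage error is $e^{-\Theta(n_2)}$. The lower bounds extend to monotone limits for the gain itself. We also find the asymptotic cost in frames of an exact equal-tailed interval with monotone endpoints.

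# 1 Introduction

Photon transfer (PT) obtains the conversion gain of a pixel from $n_1$ illuminated frames and $n_2$ dark frames through the relation
$$
g=\mu_{\mathrm p}\,\tau,\qquad \tau=\frac1\Delta,\qquad \Delta=\kappa_1-\kappa_2 .
$$
Here $\mu_{\mathrm p}$ is the photon induced mean, and $\kappa_1=\sigma^2_{\mathrm p+\mathrm d}>\kappa_2=\sigma^2_{\mathrm d}>0$ are the illuminated and dark variances.

Working with normal noise, Hendrickson [6] constructed biased estimators of $\tau$ and found sample sizes that minimize their relative dispersion. He also gave exact confidence sets for their relative bias and coefficient of variation. Those two quantities depend on the variances only through $\zeta=\kappa_2/\kappa_1$, for which there is an $F$ pivot. That pivot does not give limits for $\tau$. We determine how far exactness can be carried to $\tau$ itself.

Let $Y_1,Y_2$ be the independent sample variances and put $\alpha_i=(n_i-1)/2$. A *monotone limit* is a measurable function $L(Y_1,Y_2)\in[0,\infty]$ that is nondecreasing in $Y_1$ and nonincreasing in $Y_2$. Its coverage is $\mathsf P(L\le\Delta)=\mathsf P(\tau\le 1/L)$. It is *exact at level* $p\in(0,1)$ if this equals $p$ for all $\kappa_1>\kappa_2>0$. The least coverage error is
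$$
\mathsf{ERR}_p=\inf_L\ \sup_{\kappa_1>\kappa_2>0}\big|\mathsf P(L\le\Delta)-p\big|,
$$
where $L$ ranges over monotone limits.

Our first result locates the threshold for exactness. There is an absolute constant $B_0$ such that, whenever $\alpha_2\ge B_0\log(1/\min\{p,1-p\})$,
$$
\text{an exact monotone limit exists}\iff p\le \mathrm I_{1/2}(\alpha_1,\alpha_2). \tag{1}
$$
There is no restriction on $\alpha_1$, and the case of equality is included. When the inequality fails, $\mathsf{ERR}_p>0$ at every sample size.

Our second result gives the order of the error beyond the threshold. If $1+\eta\le\alpha_1/\alpha_2\le1/\eta$ for a fixed $\eta>0$, then for large $\alpha_2$
$$
e^{-K\alpha_2}\le \mathsf{ERR}_p\le e^{-\alpha_2/K},\qquad K=K(p,\eta). \tag{2}
$$
The lower bound needs only $\alpha_1/\alpha_2\ge1+\eta$, so adding illuminated frames cannot remove it. The explicit designs in [6] all have $n_1>n_2$. They therefore lie beyond the threshold at every level $p\ge1/2$.

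Sections 1.1 and 1.2 collect notation and earlier work. Chapter 2 proves the lower bounds (Section 2.2), derives a differential equation for the limit (Section 2.3), and solves it exactly (Section 2.4) or to exponential accuracy (Section 2.5). Chapter 3 treats two-sided intervals, sample sizes and the gain.

## 1.1 Mathematical preliminaries

Write $a=\alpha_1$ and $b=\alpha_2$; these may be any positive reals. Then $aY_1=\kappa_1Z_1$ and $bY_2=\kappa_2Z_2$, where $Z_1,Z_2$ are independent gamma variables with shapes $a,b$ and unit rate. Define $c=c_p$ by
$$
\mathsf P(Z_1\le cZ_2)=p .
$$
Since $\mathsf P(Z_1\le Z_2)=\mathrm I_{1/2}(a,b)$, the condition in (1) says that $c\le1$. We also put
$$
m=\frac{a-1}{b},\qquad \varepsilon=|c-m|+b^{-1/2},\qquad \Lambda=\log\frac1{\min\{p,1-p\}} .
$$
The letter $K$ denotes constants that may change from line to line.

**Lemma 1.** *If $\bar c\ge1$, $c\le\bar c$ and $b\ge4\Lambda$, then $\varepsilon\le9\bar c\sqrt{\Lambda/b}$.*

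*Proof.* Let $D=|a-cb|$. The variable $Z_1-cZ_2$ has mean $a-cb$ and takes each sign with probability at least $e^{-\Lambda}$. Apply Chernoff's bound, using $-\log(1-x)-x\le x^2$ for $|x|\le\frac12$. For $0<x\le1/(2\bar c)$ it gives
$$
-\Lambda\le-xD+x^2(a+c^2b)\le-\tfrac12xD+2\bar c^2bx^2 .
$$
Taking $x=\sqrt{\Lambda/b}/\bar c$ yields $D\le6\bar c\sqrt{b\Lambda}$. Finally, $\varepsilon\le D/b+2b^{-1/2}$ and $\Lambda\ge\log2$. ∎

We use the *two-constants theorem* [10, §4.3] in the following form. Let $N\subset\mathbb C$ be a bounded domain, $I\subset N$ a nondegenerate closed segment, and $z_0\in N$. There is $\omega=\omega(N,I,z_0)\in(0,1]$ such that every bounded holomorphic $f$ on $N$ satisfies
$$
|f(z_0)|\le\big(\sup\nolimits_I|f|\big)^{\omega}\big(\sup\nolimits_N|f|\big)^{1-\omega}. \tag{3}
$$

## 1.2 Previous work

Within PT, the exact confidence sets mentioned above appear in [6, §2.5]. Optimal sample sizes are studied in [6, §3.5] and by Hendrickson, Haefner and Preece [7].

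Setting limits for $\Delta$ is also the classical problem of a variance component in a balanced random effects model. Approximate solutions go back to Bartlett [1], Green [4] and Bulmer [2]; see [3] for a survey. Green developed series for an exact limit, which he treated as a hypothetical function. Healy [5] obtained exact limits by auxiliary randomization. We know of no published existence criterion for exact monotone limits, or of a published determination of the least coverage error.

Several ideas below are borrowed. Analytic continuation in a nuisance parameter was used by Linnik [8] to rule out regular exact tests in the Behrens–Fisher problem. Certifying constant coverage through integration by parts is in the spirit of Wijsman [11]. The iteration on shrinking complex domains in Section 2.5 follows Neishtadt [9]. The estimate in Appendix A is modelled on the multiplier method for wave equations.

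# 2 Confidence Limits for the Reciprocal Difference of Normal Variances

## 2.1 The coverage function $C_h$

A *boundary* is a nondecreasing function $h:(0,\infty)\to[0,\infty]$. For $0<\zeta<1$ put
$$
\lambda_1=1-\zeta,\qquad\lambda_2=\frac1\zeta-1,\qquad C_h(\zeta)=\mathsf P\big(Z_1\le\lambda_1h(Z_2/\lambda_2)\big).
$$

**Lemma 2.** *(i) For each monotone limit $L$ and each $\Delta>0$ there is a boundary $h$ such that, up to a null set,*
$$
\{L\le\Delta\}=\{aY_1\le\Delta\, h(bY_2/\Delta)\}. \tag{4}
$$
*When $\kappa_1-\kappa_2=\Delta$, this event has probability $C_h(\zeta)$.*

*(ii) If $h$ is $C^1$ with $h(0+)>0$, $h'>0$ and $h-yh'>0$, then a continuous, scale-equivariant monotone limit satisfies (4) for every $\Delta>0$.*

*Proof.* For (i), take $h(y)=\sup\{x>0:L(\Delta x/a,\Delta y/b)\le\Delta\}$, with $\sup\emptyset=0$. Then use $aY_1/\Delta=Z_1/\lambda_1$ and $bY_2/\Delta=Z_2/\lambda_2$.

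For (ii), the function $\Delta h(bY_2/\Delta)$ is continuous, strictly increasing in both $\Delta$ and $Y_2$, and unbounded in $\Delta$. Let $L$ be the infimum of those $\Delta>0$ for which it is at least $aY_1$. ∎

**Lemma 3.** *If $C_h\equiv p$, then $h(0+)>0$ and $h(y)/y\to c$ as $y\to\infty$.*

*Proof.* Letting $\zeta\to0$ gives $\mathsf P(Z_1\le h(0+))=p$, which proves the first claim.

Let $y_j\to\infty$. By Helly's selection theorem, a subsequence of $h(y_j\,\cdot)/y_j$ converges pointwise to a boundary $h_\infty$. Taking $\lambda_2=1/(vy_j)$ and passing to the limit gives
$$
\mathsf P\big(vZ_1\le h_\infty(vZ_2)\big)=p\qquad\text{for all }v>0 .
$$
The variables $T=v(Z_1+Z_2)$ and $X=Z_1/(Z_1+Z_2)$ are independent, and $T$ is complete for $v$. Hence, for almost every value of $T$, the set $\{X:TX\le h_\infty(T(1-X))\}$ has probability $p$.

This set is an interval starting at zero, so its other endpoint is $c/(1+c)$. It follows that $h_\infty(y)=cy$ almost everywhere, and then everywhere by monotonicity. Evaluating at $y=1$ proves the second claim. ∎

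## 2.2 Lower bounds on the coverage error

When a boundary has slope greater than one, its coverage function can be continued to negative values of $\zeta$. For $0<\theta_0<1$ define the open set
$$
\mathcal D=\Big\{\xi\ne0:\ -\tfrac\pi2<\arg\xi<\tfrac{3\pi}2,\ \ \max\{\Re\xi,\ 1+\Re(\xi-1/\xi)\}<\theta_0^{-1/2}\Big\}.
$$
It contains the path formed by $(0,1]$, the upper unit semicircle and $(-\infty,-1]$.

**Lemma 4.** *Suppose $h(y)\ge q+y/\theta^2$ for all $y$, where $q\in\mathbb R$ and $0<\theta\le\theta_0$. Then $Q(\xi)=1-C_h(\theta\xi)$ extends holomorphically from $(0,1]$ to $\mathcal D$, and*
$$
|Q(\xi)|\le e^{-\theta kq}\Big(\frac{|1-\theta\xi|}{A_1}\Big)^{a}\Big(\frac{|1/\xi-\theta|}{A_2}\Big)^{b} \tag{5}
$$
*for every $k\ge0$ such that $A_1=1-\theta(\Re\xi+k)$ and $A_2=\Re(1/\xi)-\theta+k$ are positive. The choice $k=\max\{0,1-\Re(1/\xi)\}$ gives $A_1\ge1-\sqrt{\theta_0}$ and $A_2\ge1-\theta_0$.*

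*Proof.* With $\zeta=\theta\xi$ we have
$$
Q(\xi)=\frac{(1-\theta\xi)^{a+b}(\theta\xi)^{-b}}{\Gamma(a)\Gamma(b)}\iint_{x>h(y)}x^{a-1}y^{b-1}e^{-\lambda_1x-\lambda_2y}\,dx\,dy . \tag{6}
$$
The prefactor has a holomorphic branch on $\mathcal D$. On the region of integration,
$$
\Re(\lambda_1x+\lambda_2y)\ge A_1x+A_2y/\theta+\theta kq .
$$
Integrating gives (5). The bounds on $A_1,A_2$ follow from the definition of $\mathcal D$, and they make the integral converge locally uniformly there. ∎

**Theorem 1 (Lower bounds).** *Let $e_p=\inf_h\sup_{0<\zeta<1}|C_h(\zeta)-p|$, the infimum being over all boundaries. Then $\mathsf{ERR}_p\ge e_p$, and:*

1. *If $c>1$, then $e_p>0$.*
2. *For every $\eta>0$ there is $K=K(p,\eta)$ such that $e_p\ge e^{-Kb}$ whenever $a\ge(1+\eta)b$ and $b\ge K$.*

*Proof.* The inequality $\mathsf{ERR}_p\ge e_p$ follows from Lemma 2(i).

(1) Suppose $e_p=0$. Helly's theorem and dominated convergence give a boundary with $C_h\equiv p$. By Lemma 3, the hypothesis of Lemma 4 holds for some $q$ and some $\theta=\theta_0<1$. Thus $Q\equiv1-p$ along the path described above.

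At $\xi=-v\le-1$ we have $\lambda_1=1+\theta v$ and $\lambda_2=-1-1/(\theta v)$. So (6) gives
$$
1-p=\frac{|\lambda_2|^b}{\Gamma(b)}\int_0^\infty y^{b-1}e^{|\lambda_2|y}\,\mathsf P\big(Z_1>\lambda_1h(y)\big)\,dy .
$$
The integral is finite at $v=1$. Since $h(0+)>0$, its integrand decreases to zero as $v\to\infty$. The right side therefore tends to zero, a contradiction.

(2) Let $h$ have error $e=\sup|C_h-p|$. We may assume $e\le p/2$. Let $q$ be the $p/4$ quantile of $Z_1$, and $q_2$ the $1-p/4$ quantile of $Z_2$. Given $y$, choose $\zeta$ with $\lambda_2=q_2/y$. Then
$$
p/2\le C_h(\zeta)\le p/4+\mathsf P\big(Z_1\le\lambda_1h(y)\big).
$$
Hence $h(y)\ge q/\lambda_1=q+y/\theta^2$, where $\theta^2=q_2/q$.

Chebyshev's inequality gives $|q-a|\le K\sqrt a$ and $|q_2-b|\le K\sqrt b$. For large $b$ it follows that
$$
\theta\le\theta_0:=(1+\eta/2)^{-1/2},\qquad a\theta^2\le2b,\qquad\theta|a-q|\le K\sqrt b .
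$$
Fix a bounded domain $N$ with closure in $\mathcal D$ that contains $I=[\frac12,1]$ and the point $-3$. It can be chosen to depend only on $\eta$.

With the choice of $k$ in Lemma 4, we have $\log(|1-\theta\xi|/A_1)=\theta k+O(\theta^2)$ uniformly on $N$. Thus (5) gives
$$
\log|Q|\le\theta k(a-q)+Ka\theta^2+Kb\le Kb\qquad\text{on }N .
$$
At $\xi=-3$ use $k=3$ instead. Then $A_1=1$ and $A_2\ge5/3$, so for large $b$
$$
|Q(-3)|\le e^{3\theta(a-q)}(4/5)^b\le(1-p)/2 .
$$
Applying (3) to $Q-(1-p)$ now gives $(1-p)/2\le e^{\,\omega}\exp(Kb)$, where $e$ is the error of $h$. This proves the bound. ∎

## 2.3 A differential equation for the boundary

Both upper bounds come from writing the integrand of $C_h'$ as a total derivative. Put
$$
t=\frac y{b+y},\qquad\delta=1-t,\qquad\text{so that}\qquad \frac{dt}{dy}=\frac{\delta^2}b,\qquad y\delta\le b .
$$
Primes denote derivatives in $y$, except in $C_h'$.

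**Lemma 5.** *Let $r$ be a positive $C^1$ function of $t\in(0,1)$ with*
$$
r(1-)=c,\qquad\frac{d\log r}{dt}=\frac u\delta,\qquad|u|\le\frac\delta2 .
$$
*Then $h(y)=(b+y)r$ satisfies the hypotheses of Lemma 2(ii). Put $s=(1+u)(r-m)-u/b$. Suppose that for each $\zeta\in(0,1)$ a bounded $C^1$ function $U$ of $y$ satisfies*
$$
U'=\Big[\frac1\zeta-\frac1t+(1+u)r(t-\zeta)+\delta s\Big]U+\frac1t-\frac{1+u}\zeta-\delta\rho \tag{7}
$$
*with $\rho=\rho(y,\zeta)$ bounded. If $\rho\equiv0$, then $C_h\equiv p$. If $a\ge1$, then $|C_h-p|\le2bc\sup|\rho|$.*

*Proof.* We have $c/2\le r\le2c$, $h'=(1+u)r>0$ and $h-yh'=r(b-yu)>0$. This proves the first claim.

Let $f_a$ be the density of $Z_1$ and let $S=Z_2/\lambda_2$. Since $h$ is bounded away from zero and $h'$ is bounded, we may differentiate under the expectation:
$$
C_h'(\zeta)=\mathsf E\Big[f_a\big(\lambda_1h(S)\big)\Big(\frac{Sh'(S)}\zeta-h(S)\Big)\Big].
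$$
Put $w=h^{a-1}y^be^{-\lambda_1h-\lambda_2y}$. Then
$$
\frac{(wr)'}{wr}=(1+u)m\delta+\frac1t-\frac1\zeta-(1-\zeta)(1+u)r+\frac{u\delta}b ,
$$
which is the negative of the bracket in (7). Hence
$$
(wrU)'=w\Big(\frac hy-\frac{h'}\zeta\Big)-wr\delta\rho .
$$
The function $wrU$ vanishes at $0$ and at $\infty$. Also, $w$ is proportional to $yf_a(\lambda_1h(y))$ times the density of $S$. Integration therefore gives
$$
C_h'(\zeta)=-\mathsf E\big[f_a(\lambda_1h)\,y\,r\,\delta\,\rho\,\big|_{y=S}\big].
$$
This is zero if $\rho\equiv0$. If $a\ge1$, then $f_a\le1$, and its modulus is at most $2bc\sup|\rho|$. Finally, $\lambda_1h(S)\to cZ_2$ as $\zeta\to1$, so $C_h(1-)=p$. ∎

In both constructions $r$ will solve
$$
\frac{d\log r}{dt}=\frac{t(r-m)}{1+rt^2}+\phi(t),\qquad r(1)=c, \tag{8}
$$
for a small function $\phi$.

**Lemma 6.** *Let $c\le\bar c$, and let $\varepsilon$ be sufficiently small in terms of $\bar c$. Suppose $|\phi|\le\varepsilon$, and that $\phi$ is either real and continuous on $(0,1)$, or holomorphic on a convex domain containing $1$ on which $|t|\le2$ and $|1+ct^2|\ge\frac12$. Then (8) has a solution, respectively $C^1$ or holomorphic. With $K=K(\bar c)$, the solutions $r,\tilde r$ for two such functions $\phi,\tilde\phi$ satisfy*
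$$
|r/c-1|\le K\varepsilon|\delta|,\qquad|r-\tilde r|/c\le K|\delta|\sup|\phi-\tilde\phi| .
$$

*Proof.* Write $x=\log(r/c)$. The right side of (8) has modulus at most $5\varepsilon$ at $x=0$. It is Lipschitz in $x$ on a neighbourhood of zero, with neighbourhood and constant depending only on $\bar c$. Picard iteration along the segment from $1$ to $t$ gives the solution, and Gronwall's inequality gives both bounds. ∎

Each construction iterates on a ball of radius comparable to $\varepsilon$. For a quantity $X$ depending on a point of that ball, we write $X=\mathcal O(w)$ if

- $|X|\le Kw$, and
- $X$ is Lipschitz on the ball with constant $Kw/\varepsilon$.

Here $K$ depends only on $\bar c$. These bounds can be added and multiplied. The reciprocal of an $\mathcal O(1)$ quantity that is bounded away from zero is again $\mathcal O(1)$.

## 2.4 The exact limit $L_p$

We solve (7) for all $\zeta$ at once, as an equation in a space of power series in $\xi=\sqrt c\,\zeta$. Its approximate solution $1/(1+rt\zeta)$ has a pole that approaches $\xi=-1$ when $c=1$ and $y\to\infty$. To reach the threshold we use a norm that discounts this point.

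**Definition 1.** Let $\|\cdot\|_2$ be the $\ell^2$ norm of the Taylor coefficients. Let $\mathcal H$ be the Hilbert space of real power series $G=\sum G_k\xi^k$ with
$$
\|G\|:=\|(1+\xi)G\|_2<\infty .
$$
Define
$$
JG=(\xi^{-1}-\xi)G-(\xi^{-1}+\xi)G_0 .
$$

Coefficients and evaluations in the open unit disc are bounded functionals on $\mathcal H$, and $|G_0|\le\|G\|$. If $\|\cdot\|_\infty$ denotes the supremum over the disc, then $\|fG\|\le\|f\|_\infty\|G\|$. We also have
$$
\|(1+\vartheta\xi)^{-1}\|\le2\qquad(0\le\vartheta<1), \tag{9}
$$
because $(1+\xi)/(1+\vartheta\xi)=1+(1-\vartheta)\xi/(1+\vartheta\xi)$.

**Lemma 7.** *The operator $J$ is bounded on $\mathcal H$, and $\sup_{x\ge0}\|e^{xJ}\|<\infty$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Threshold for exactness).** *There is an absolute constant $B_0$ with the following property. If $b\ge B_0\Lambda$, then an exact monotone limit at level $p$ exists if and only if $p\le\mathrm I_{1/2}(a,b)$. It is then unique up to a null set, and it has a continuous, scale-equivariant version $L_p$. The boundary of $L_p$ is $(b+y)r$, where $r$ solves (8) with $|\phi|\le K\varepsilon^2$ and $K$ is absolute.*

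*Proof.* Necessity is Theorem 1(1). Assume $c\le1$ and take $\bar c=1$. By Lemma 1, choosing $B_0$ large makes $\varepsilon$ smaller than any prescribed absolute constant.

*Step 1: change of unknown.* Put $\Pi=1+rt\zeta$. We seek $U=(1+G)/\Pi$ with $G(y)\in\mathcal H$ and $G_0=u$. Note that
$$
\frac1\zeta-\frac1t+r(t-\zeta)=\Big(\frac1\zeta-\frac1t\Big)\Pi .
$$
Hence (7) with $\rho=0$ is equivalent to
$$
G'=\mathcal L_rG+ur(t-\zeta)G+\Big(\delta s+\frac{\Pi'}\Pi\Big)(1+G), \tag{10}
$$
where
$$
\mathcal L_rG=\Big(\frac1\zeta-\frac1t\Big)\Pi G-\Big(\frac1\zeta+r\zeta\Big)G_0 .
$$
In particular,
$$
\mathcal L_c=\sqrt c\,J-\Big(\frac1t-ct\Big),\qquad(\mathcal L_r-\mathcal L_c)G=(r-c)\big[(t-\zeta)G-\zeta G_0\big].
$$

We remove the main forcing term in (10) by setting
$$
\bar u=\frac{\delta t(r-m)}{1+rt^2},\qquad\bar G=\bar u\Big(\frac2\Pi-1\Big).
$$
Direct substitution gives $\mathcal L_r\bar G=-\bar u(rt+1/t)=-\delta(r-m)$. With $G=\bar G+R$, equation (10) becomes $R'=\mathcal L_cR+F$, where
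$$
\begin{aligned}
F={}&(\mathcal L_r-\mathcal L_c)R+ur(t-\zeta)G+\delta u\Big(r-m-\frac1b\Big)\\
&+\delta sG+\frac{\Pi'}\Pi(1+G)-\bar G' .
\end{aligned} \tag{11}
$$

*Step 2: size of $F$.* Consider the complete metric space of continuous maps $R:(0,\infty)\to\mathcal H$ with
$$
|||R|||:=\sup_y\|R(y)\|/\delta\le\varepsilon .
$$
Given $R$, let $r$ solve (8) with $\phi=R_0/\delta$. Define $u=\bar u+R_0$ and $G=\bar G+R$, and define $F$ by (11). Then $G_0=u$ and $d\log r/dt=u/\delta$, as required.

Lemma 6 gives
$$
r/c-1,\ \bar u,\ u=\mathcal O(\varepsilon\delta),\qquad r-m,\ s,\ dr/dt=\mathcal O(\varepsilon).
$$
Since $c\zeta=\sqrt c\,\xi$, in the norm $\|\cdot\|_\infty$ we have $r\zeta=\mathcal O(1)$ and $(r-c)\zeta=\mathcal O(\varepsilon\delta)$.

Write $\Pi=1+\vartheta\xi$, where $\vartheta=\sqrt c\,t\,(r/c)$. For small $\varepsilon$ we have $0\le\vartheta\le1-\delta/2$. Moreover,
$$
|\vartheta-\tilde\vartheta|\le K\delta\,|||R-\tilde R|||,\qquad\frac1\Pi-\frac1{\tilde\Pi}=\frac{(\tilde\vartheta-\vartheta)\xi}{\Pi\tilde\Pi}.
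$$
Together with (9), this shows that $1/\Pi$ is $\mathcal O(1/\delta)$ in $\|\cdot\|_\infty$ and $\mathcal O(1)$ in $\mathcal H$. Consequently $G=\mathcal O(\varepsilon\delta)$ in $\mathcal H$.

Since $dt/dy=\delta^2/b\le\varepsilon^2\delta^2$, both $\vartheta'$ and $\bar u'$ are $\mathcal O(\varepsilon^2\delta^2)$. Finally,
$$
\Pi'=\vartheta'\xi,\qquad\bar G'=\bar u'\Big(\frac2\Pi-1\Big)-\frac{2\bar u\vartheta'\xi}{\Pi^2}.
$$
Inserting these bounds in each of the six terms of (11) gives
$$
F=\mathcal O(\varepsilon^2\delta^2)\quad\text{in }\mathcal H . \tag{12}
$$

*Step 3: contraction.* Define
$$
(\Phi R)(y)=\int_0^y\exp\Big(-\int_x^y\Big(\frac1{t(v)}-ct(v)\Big)dv\Big)\,e^{(y-x)\sqrt cJ}F(x)\,dx .
$$
Because $c\le1$, we have $1/t(v)-ct(v)\ge b/v$. The scalar exponential is therefore at most $(x/y)^b$. Also $\delta(x)\le(y/x)\delta(y)$ for $x\le y$, so
$$
\int_0^y(x/y)^b\delta(x)^2\,dx\le\frac{y\,\delta(y)^2}{b-1}\le2\delta(y).
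$$
By Lemma 7 and (12), $|||\Phi R|||\le K\varepsilon^2$ and $\Phi$ has Lipschitz constant $K\varepsilon$. For small $\varepsilon$ it has a fixed point, which is $C^1$ and solves $R'=\mathcal L_cR+F$.

For each $\zeta\in(0,1)$ the point $\xi=\sqrt c\,\zeta$ lies in the unit disc. Evaluating there gives a bounded solution $U$ of (7) with $\rho=0$. Lemmas 5 and 2(ii) now produce $L_p$.

*Step 4: uniqueness.* Suppose $C_{h_1}\equiv C_{h_2}\equiv p$. Both boundaries are finite by Lemma 3. Since $\lambda_1=1-1/(1+\lambda_2)$,
$$
e^{-\lambda_1x}=e^{-x}\Big(1+\int_0^\infty e^{-\lambda_2v}\chi(x,v)\,dv\Big),\qquad\chi(x,v)=e^{-v}\sum_{j\ge1}\frac{x^jv^{j-1}}{j!\,(j-1)!}.
$$
Put $D(y)=y^{b-1}\int_{h_1(y)}^{h_2(y)}x^{a-1}e^{-x}dx$. Uniqueness of Laplace transforms in $\lambda_2$ gives, for almost every $y$,
$$
D(y)=-\int_0^yv^{b-1}\int_{h_1(v)}^{h_2(v)}x^{a-1}e^{-x}\chi(x,y-v)\,dx\,dv .
$$
On any bounded interval, $|D(y)|$ is thus at most a constant times $\int_0^y|D|$. Gronwall's inequality gives $h_1=h_2$ almost everywhere. Applying this to (4) for each rational $\Delta$ determines $L$ almost everywhere. ∎

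Conjecture 1 of [6] concerns unbiasedness in the mean. Taking $p=1/2$ in Theorem 2 answers the corresponding question for the median, for monotone estimators and large dark samples.

**Corollary 1.** *For all $n_2$ above an absolute constant, there is a monotone $L$ with $\mathsf P(1/L\ge\tau)=\frac12$ for all $\kappa_1>\kappa_2>0$ if and only if $n_1\le n_2$. Here $1/L$ may take the value $+\infty$.*

## 2.5 Exponentially accurate limits

When $c>1$, the damping $1/t-ct$ in Step 3 changes sign. Equation (7) can still be solved up to an exponentially small $\rho$.

**Theorem 3 (Order of the least error).** *For each $p\in(0,1)$ and $\eta>0$ there is $K=K(p,\eta)$ such that*
$$
e^{-Kb}\le\mathsf{ERR}_p\le e^{-b/K}
$$
*whenever $1+\eta\le a/b\le1/\eta$ and $b\ge K$. The upper bound is achieved by a continuous, scale-equivariant monotone limit.*

*Proof.* The lower bound is Theorem 1(2). For large $b$, the law of large numbers gives $c\le\bar c:=2/\eta$, and then $\varepsilon$ is small by Lemma 1.

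Let $D_x$ be the open complex $x$-neighbourhood of $[0,1]$, and put $d=1/(20\bar c)$. Then $\Re(1+ct\zeta)\ge3/4$ for $t,\zeta\in D_{2d}$. For $0<x\le d$, let $\mathcal B_x$ be the set of holomorphic functions $V(t,\zeta)$ on $D_x\times D_{2d}$ that are real at real arguments and satisfy $\sup|V|\le\varepsilon/2$. We give it the supremum metric.

Given $V\in\mathcal B_x$, let $r$ solve (8) with $\phi=tV(t,t)$. Define
$$
W=\frac{r-m}{1+rt\zeta}+V,\qquad u=\delta\,t\,W(t,t),
$$
$$
U=\frac1{1+(1+u)rt\zeta}\Big(1+t\delta\,\frac{\zeta W(t,\zeta)-tW(t,t)}{\zeta-t}\Big).
$$
Then $d\log r/dt=u/\delta$. After multiplication by $t\zeta$, equation (7) reads
$$
t\zeta\delta\rho=(t-\zeta)\big[(1+(1+u)rt\zeta)U-1\big]-ut+t\zeta\delta\Big(sU-\frac\delta b\,\partial_tU\Big).
$$
By the definition of $U$, the first two terms on the right sum to $-t\zeta\delta W$. So (7) holds with
$$
\rho=\Psi V-V,\qquad\Psi V:=sU-\frac{r-m}{1+rt\zeta}-\frac\delta b\,\partial_tU . \tag{13}
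$$

We next estimate $\Psi$. If $f$ is bounded and holomorphic on $D_{2d}$, and $t\in D_d$, then
$$
\frac{|f(\zeta)-f(t)|}{|\zeta-t|}\le\frac2d\sup|f| .
$$
This is immediate for $|\zeta-t|\ge d$, and it follows from the Schwarz lemma otherwise. Combining it with Lemma 6 shows that
$$
r-c,\quad r-m,\quad W,\quad u,\quad U-\frac1{1+rt\zeta},\quad U-\frac1{1+ct\zeta}
$$
are all $\mathcal O(\varepsilon)$ on $D_x\times D_{2d}$. Also $s-(r-m)=\mathcal O(\varepsilon^2)$. The first two terms of $\Psi V$ therefore sum to $\mathcal O(\varepsilon^2)$.

For the last term, apply Cauchy's estimate in $t$ to $U-1/(1+ct\zeta)$, and recall that $1/b\le\varepsilon^2$. For $0<\ell<x$ we obtain
$$
\Psi V=\mathcal O\Big(\varepsilon^2+\frac\varepsilon{b\ell}\Big)\qquad\text{on }D_{x-\ell}\times D_{2d}.
$$
Take $\ell=K_1/b$, with $K_1$ large in terms of $\bar c$. For large $b$, the map $\Psi$ then sends $\mathcal B_x$ into $\mathcal B_{x-\ell}$ and has Lipschitz constant at most $\frac12$. It commutes with restriction to smaller domains.

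Start from $V_0=0\in\mathcal B_d$ and put $V_{j+1}=\Psi V_j$. By induction,
$$
|V_{j+1}-V_j|\le2^{-j}\varepsilon\qquad\text{on }D_{d-(j+1)\ell}\times D_{2d},
$$
as long as $(j+1)\ell<d$. Take $V=V_j$ with $j=\lfloor db/(2K_1)\rfloor$. For real $t\in(0,1)$, the resulting $r$ is positive and $|u|\le\delta/2$. By (13) and Lemmas 5 and 2(ii), it defines a monotone limit with error at most $2bc\,2^{-j}\varepsilon\le e^{-b/K}$. ∎

# 3 Application to Photon Transfer

## 3.1 Confidence intervals

An *exact equal-tailed interval* for $\tau$ with coverage $2p-1$ is given by an ordered pair of exact limits at levels $p$ and $1-p$. Let $z_p$ be the standard normal $p$ quantile.

**Corollary 2.** *Fix $p\in(\frac12,1)$. For all sufficiently large $b$, an exact equal-tailed interval with monotone endpoints exists if and only if $p\le\mathrm I_{1/2}(a,b)$. It is then $[1/L_{1-p},\,1/L_p]$. If $a,b\to\infty$ under this condition, with $\kappa_1>\kappa_2$ fixed, then*
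$$
L_p=Y_1-Y_2-z_p\sqrt{\kappa_1^2/a+\kappa_2^2/b}+o_{\mathsf P}(a^{-1/2}), \tag{14}
$$
*and likewise for $L_{1-p}$.*

*Proof.* By Theorem 2, the first two claims require only that $L_p\le L_{1-p}$. Let $r_p,r_{1-p}$ be the corresponding solutions of (8), and put $D=\log(r_p/r_{1-p})$. Then $|dD/dt|\le K|D|+K/b$.

The density of $\log(Z_1/Z_2)$ is bounded by the maximum density of $\log Z_2$, which is $b^be^{-b}/\Gamma(b)\le\sqrt b$. Hence $D(1)\ge(2p-1)/\sqrt b$. If $D$ vanished anywhere, Gronwall's inequality would give $D(1)\le K/b$. For large $b$ we therefore have $D>0$ throughout, and so $L_p\le L_{1-p}$.

For (14), equation (8) and Lemma 6 give
$$
\frac{d(r-m)}{dt}=\frac{ct}{1+ct^2}(r-m)+O(c/b).
$$
Solving this linear equation,
$$
r-m=(c-m)\sqrt{\frac{1+ct^2}{1+c}}+O(c/b).
$$
Here $a=O(b)$, and the central limit theorem gives $bc/a=1+z_p\sqrt{1/a+1/b}+o(a^{-1/2})$. Thus, uniformly in $t$,
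$$
br/a=1+z_p\sqrt{1/a+t^2/b}+o(a^{-1/2}).
$$
With probability tending to one we have $aY_1>cbY_2$, and hence $L_p>0$. In that case $Y_1=(L_p+Y_2)\,br(t)/a$ with $t=Y_2/(L_p+Y_2)$. It follows that $t\to\zeta$ in probability, and (14) results. The same argument applies at level $1-p$. ∎

**Remark 1.** In the balanced one-way random effects model with $k$ groups of size $n\ge2$, we have $a=(k-1)/2$ and $b=k(n-1)/2$. For fixed coverage and large $k$, an exact equal-tailed interval for the between-group variance with monotone endpoints therefore exists if and only if $n\ge3$.

## 3.2 Optimal sample sizes

By (14), the exact interval has the same first-order relative half-width as the usual normal approximation:
$$
\frac{z_p}{1-\zeta}\sqrt{\frac2{n_1}+\frac{2\zeta^2}{n_2}} .
$$
For a total of $\mathrm N=n_1+n_2$ frames, the expression under the root has minimum $2(1+\zeta)^2/\mathrm N$, attained at $n_2=\zeta n_1$.

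Corollary 2 requires $n_1<n_2$. By the central limit theorem, it permits $n_1/n_2\to1$. Under this constraint the infimum is $4(1+\zeta^2)/\mathrm N$. For fixed $\zeta$, exact equal-tailed coverage with monotone endpoints therefore multiplies the number of frames needed for a given small width by the asymptotic factor
$$
\frac{2(1+\zeta^2)}{(1+\zeta)^2}.
$$
This tends to $1$ at low illumination and to $2$ in the shot noise limit. At $\zeta=0.354$, the value in the experiment of [6, §3.6], it is about $1.23$.

**Remark 2.** In the notation of [6, §3.5.2], the explicit sample sizes satisfy
$$
n_1^*-n_2^*=4+2(2\tilde g_{1,0}+1)/\mathsf{acv}_0^2\ge4,
$$
by the relations $\tilde g_{1,1}=\tilde g_{1,0}+1$ and $\tilde g_{1,0}\ge-\frac12$ proved in [6]. None of these designs admits an exact monotone limit at a level $p\ge\frac12$. The experiment in [6] used $n_1=2469$ and $n_2=862$, for which
$$
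\mathrm I_{1/2}(a,b)\le\mathsf Ee^{(Z_2-Z_1)/2}=(2/3)^a2^b<10^{-87}.
$$
Theorem 1(1) thus excludes every level $p\ge10^{-87}$ for that design.

## 3.3 Limits for the conversion gain

Under the normal model, the difference of sample means is $\bar P\sim\mathcal N(g\Delta,\kappa_1/n_1+\kappa_2/n_2)$, independent of $(Y_1,Y_2)$. For a limit on $g$ we assume monotonicity only when these three statistics are large.

**Corollary 3.** *Fix $g>0$, and let $A$ be the Borel set of values of $(\bar P,Y_1,Y_2)$ at which a given upper limit for the gain is at least $g$. Suppose that on $[M,\infty)^3$, for some $M>0$, the indicator of $A$ is nondecreasing in $\bar P$ and $Y_2$ and nonincreasing in $Y_1$. Then, for pixels of gain $g$,*
$$
\sup_{\kappa_1>\kappa_2>0}|\mathsf P(A)-p|\ge e_p .
$$
*In particular, both lower bounds of Theorem 1 apply under their stated conditions.*

*Proof.* For $v,y\ge M$ put $H(v,y)=\sup\big(\{M\}\cup\{x\ge M:(v,x,y)\in A\}\big)$. This is nondecreasing in both arguments.

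A subsequence of $H_j(v,y)=H(jv,jy)/j$ converges in $[0,\infty]$ at all positive rational points. By monotonicity there is a nondecreasing $H_\infty$ such that $H_j(v_j,y)\to H_\infty(v,y)$ whenever $v_j\to v$ and $(v,y)$ is a continuity point of $H_\infty$. A monotone function on the plane is continuous almost everywhere. We may therefore choose $\Delta>0$ so that $(g\Delta,y)$ is a continuity point for almost every $y$.

Take $\kappa_1-\kappa_2=\Delta$ and consider the pixel with variances $j\kappa_1,j\kappa_2$. Then $\bar P/j\to g\Delta$ in probability, while the law of $(Y_1,Y_2)/j$ is fixed. Along the subsequence, $\mathsf P(A)\to C_h(\zeta)$ for the boundary
$$
h(y)=aH_\infty(g\Delta,\Delta y/b)/\Delta .
$$
This boundary does not depend on $\zeta$, so the claim follows. ∎

# 4 Conclusions

For normal noise and a sufficiently large dark sample, exact monotone confidence limits for $\tau$ exist precisely when $p\le\mathrm I_{1/2}(\alpha_1,\alpha_2)$. They are unique, and in large samples they agree to first order with the usual approximate limits. At a fixed ratio $\alpha_1/\alpha_2>1$, the best attainable coverage error is $e^{-\Theta(\alpha_2)}$.

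We have not computed $B_0$, and we do not claim that (1) is sufficient for small dark samples. The constants in the two exponents of (2) are not matched. For the gain with unknown $\mu_{\mathrm p}$, only the lower bounds are proved.

# Appendix A. Proof of Lemma 7

If $H=(1+\xi)G$, then
$$
(1+\xi)JG=\frac{H-H_0}\xi-\xi H-H_0(1+\xi+\xi^2).
$$
Hence $J$ is bounded on $\mathcal H$. Consider the quadratic form
$$
E(G)=3\|(1+\xi)G\|_2^2+\|(1+\xi^3)G\|_2^2+8G_0^2+2(G_0G_3-G_0G_1-G_1G_2).
$$
Since $1+\xi$ divides $1+\xi^3$, we have $E(G)\le K\|G\|^2$. For a lower bound, use
$$
\|G\|^2\ge G_0^2+(G_0+G_1)^2,\qquad\|(1+\xi^3)G\|_2^2\ge G_0^2+G_1^2+G_2^2+(G_0+G_3)^2 .
$$
These give
$$
E(G)-2\|G\|^2\ge8G_0^2+G_1^2+(G_1-G_2)^2+(G_3+2G_0)^2\ge0 .
$$

It remains to show that the derivative of $E$ at $G$ in the direction $JG$ is nonpositive. Polynomials are dense in $\mathcal H$, since a square-summable sequence orthogonal to every $(1+\xi)\xi^k$ must vanish. We may therefore take $G$ to be a polynomial.

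At $\xi=e^{i\varphi}$ we have $\Re(\overline G\,JG)=-2G_0\cos\varphi\,\Re G$. The first two terms of $E$ equal the mean of $\mu|G|^2$ over the circle, where $\mu=8+6\cos\varphi+2\cos3\varphi$. Since
$$
2\mu\cos\varphi=6+16\cos\varphi+8\cos2\varphi+2\cos4\varphi,
$$
their derivative is
$$
-2G_0(6G_0+8G_1+4G_2+G_4).
$$
The coefficients of $JG$ are $(JG)_0=G_1$, $(JG)_1=G_2-2G_0$, and $(JG)_k=G_{k+1}-G_{k-1}$ for $k\ge2$. The remaining terms of $E$ therefore have derivative
$$
16G_0G_1+2(G_0G_4+2G_0^2-G_2^2).
$$
The sum of the two derivatives is $-2(G_2+2G_0)^2\le0$. Thus $E(e^{xJ}G)\le E(G)$ for all $x\ge0$, which proves the lemma. ∎
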